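# A Moment Comparison for Importance Sampling of Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint optimization of a network of maps enforces cycle-consistency on a small weighted set of cycles. Guibas, Huang and Liang obtain this set by importance sampling. Their concentration theorem bounds the errors in the sample size and in the sampled matrix, with no dependence on the matrix dimension. This paper gives a short proof from first principles. After a change of signs, every mixed moment of the sampling noise is nonnegative. The Cauchy–Schwarz inequality then bounds each even moment of the matrix error by that of a scalar sum, and Chernoff's argument finishes the proof. We obtain the published bounds for normalized cycle vectors or bounded cycle lengths. In general the matrix bound carries a factor equal to the largest cycle length. The published statement does not display this factor, and we show that it cannot be omitted.

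## 1 Introduction

A network of maps is cycle-consistent when composing the maps around any cycle gives the identity. A graph can have exponentially many cycles, so only a few of them can enter an objective function. Guibas, Huang and Liang [2] choose these in two stages. A semidefinite program first weights a pool of cycles so that the associated quadratic problem is well conditioned. Independent sampling then thins the pool.

The guarantee for the second stage is [2, Thm. 4.3]. It says that, with probability $1-O(1/\mathrm{poly}(n))$, the sample size and the sampled matrix deviate from their means by at most $O(\log n)\sigma_1$ and $O(\log n)\sigma_2$. Here $\sigma_1$ and $\sigma_2$ are standard deviations, each assumed to be at least of the order of the largest weight in its sum. This is the only theorem stated formally in that paper, and it is the one we reprove. The two theorems marked there as informal are not treated here.

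The estimate on the sample size is a scalar Chernoff bound. The difficulty is the matrix estimate, which must not depend on the dimension. We show that it follows from the same scalar computation. Keeping a cycle with probability $p$ is the same as discarding it with probability $1-p$, so we may always count the rarer event. The centered indicator of that event has no negative moment. As a result, the even moments of the error are largest when all summands point in one direction, which is the scalar case.

Our bound has explicit constants, holds in the Frobenius norm, and needs no lower bound on $\sigma_1$ or $\sigma_2$. It differs from the printed statement in one respect: the matrix estimate contains the factor $\ell=\max_c\|\boldsymbol v_c\|^2$, where $\boldsymbol v_c$ is the vector of cycle $c$. This factor is $1$ for normalized vectors and is absorbed by the $O(\cdot)$ for cycles of bounded length. For unnormalized cycles of unbounded length, the statement without it is false, even for weights produced by the algorithm of [2] (Prop. 3).

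## 2 Related Works

The proof in [2] is deferred to supplemental material that was not available to us, so we cannot rule out overlap with it. Below we review the general methods that yield the theorem and identify the ideas we borrow.

**Matrix concentration.** The matrix Bernstein inequality [10] is usually proved with Lieb's concavity theorem or the Golden–Thompson inequality. A more elementary route to bounds of this type uses symmetrization and the matrix Khintchine inequality [11]. Both introduce a dimensional factor, and replacing it by an effective rank takes further work [7]. These methods give finer variance parameters than the theorem requires. Our argument uses no trace inequality and no matrix function.

**Vector concentration.** The shortest route we know in the literature treats matrices as vectors under the Frobenius norm and applies a Bernstein inequality in Hilbert space. That inequality contains the whole difficulty, and it has several proofs:

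- Yurinskii's method [12] writes the centered norm as a martingale, bounds its increments and conditional variances, and applies a martingale inequality.
- Pinelis [8, Thms. 3.2–3.4], extending work with Sakhanenko [9], proves a second-order differential inequality for $\cosh\|x+tv\|$, integrates it, and builds a supermartingale.
- Kallenberg and Sztencel [5] construct a planar martingale with the same norm process. See [4] for a recent use.

Exponential tails can also be obtained from stopping times and a maximal inequality, in the manner of [3].

The closest works to ours are [8, 9], from which we take the test function $\cosh\|\cdot\|$. The tail bound in Prop. 2 is not new: it follows from [8, Thm. 3.4], which is more general and has better constants. Our contribution is the proof. For fixed vectors with Bernoulli coefficients, the differential inequality and the conditioning are replaced by one termwise comparison of finite sums.

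**Moment comparison.** Expanding an even power and comparing terms is classical for symmetric random signs, where odd moments vanish [6, 1]. It is also folklore that a Bernoulli variable with mean at most $1/2$ has nonnegative central moments. We combine these two facts with a reflection, which handles all sampling probabilities without symmetrization.

## 3 Cycle Sampling

This section fixes the sampling model. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph in which every edge appears with both orientations. Let $\mathcal C_{\rm active}$ be a finite nonempty set of cycles, and let sums over $c$ range over this set.

Each cycle has a weight $w_c>0$ and a vector $\boldsymbol v_c\in\mathbb R^{|\mathcal E|}$. Cycles of weight zero are discarded. In [2], $\boldsymbol v_c$ is the indicator of the oriented edges of $c$, so $\|\boldsymbol v_c\|^2$ is the length of $c$. We allow arbitrary vectors.

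**Definition 1** *Fix probabilities $p_c\in(0,1]$, and put $L=\sum_c p_c$ and $\overline w_c=w_c/p_c$. Let $x_c\in\{0,1\}$ be independent with $E[x_c]=p_c$. The sample is $\mathcal C_{\rm sample}=\{c:x_c=1\}$, and its matrix error is*

$$\Delta:=\sum_{c\in\mathcal C_{\rm sample}}\overline w_c\boldsymbol v_c\boldsymbol v_c^T-\sum_c w_c\boldsymbol v_c\boldsymbol v_c^T=\sum_c(x_c-p_c)\,\overline w_c\boldsymbol v_c\boldsymbol v_c^T. \tag{1}$$

**Definition 2** *The parameters of the sampling procedure are*

$$\sigma_1^2=\sum_c p_c(1-p_c),\qquad \sigma_2^2=\sum_c p_c(1-p_c)\overline w_c^2,\qquad \overline w_{\max}=\max_c\overline w_c,\qquad \ell=\max_c\|\boldsymbol v_c\|^2 .$$

**Remark 1** *The procedure of [2] is the case $p_c=Lw_c^\alpha/\sum_{c'}w_{c'}^\alpha$ for a suitable exponent $\alpha$. We do not use this special form.*

For a matrix $A$, we write $\|A\|$ for the spectral norm and $\|A\|_F$ for the Frobenius norm. The latter is the Euclidean norm of the list of entries, so it comes from an inner product. We need only one standard fact about matrices.

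**Fact 1** *For every matrix $A$ and vector $\boldsymbol v$, we have $\|A\|\le\|A\|_F$ and $\|\boldsymbol v\boldsymbol v^T\|_F=\|\boldsymbol v\|^2$.*

The inequality is Cauchy–Schwarz applied to each row. The identity is $\sum_{i,j}v_i^2v_j^2=(\sum_i v_i^2)^2$.

## 4 Concentration for Cycle Sampling

Both $|\mathcal C_{\rm sample}|-L$ and $\Delta$ have the form

$$Y=\sum_c\xi_c\,a_c,\qquad \xi_c:=x_c-p_c, \tag{2}$$

where the $a_c$ are fixed elements of a real inner product space, whose norm we denote by $|\cdot|$. Section 4.1 bounds such sums for arbitrary $p_c\in[0,1]$. Section 4.2 deduces the theorem, and Section 4.3 explains the factor $\ell$.

### 4.1 A Moment Comparison for Bernoulli Sums

We start with the case where no probability exceeds $1/2$. There, aligning the vectors can only increase the even moments.

**Proposition 1** *Suppose $p_c\le 1/2$ for all $c$, and let $Z=\sum_c\xi_c|a_c|$. Then $E[|Y|^{2k}]\le E[Z^{2k}]$ for every integer $k\ge1$.*

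*Proof.* Since $p_c\le 1-p_c$, for every integer $m\ge1$,

$$E[\xi_c^m]=p_c(1-p_c)\big((1-p_c)^{m-1}-(-p_c)^{m-1}\big)\ge0 .$$

By independence, every product of the $\xi_c$, with repetitions allowed, has nonnegative expectation. We may therefore expand $\langle Y,Y\rangle^k$ and apply Cauchy–Schwarz in each term:

$$
\begin{aligned}
E[|Y|^{2k}]&=\sum_{c_1,\dots,c_{2k}}E[\xi_{c_1}\cdots\xi_{c_{2k}}]\;\langle a_{c_1},a_{c_2}\rangle\cdots\langle a_{c_{2k-1}},a_{c_{2k}}\rangle\\
&\le\sum_{c_1,\dots,c_{2k}}E[\xi_{c_1}\cdots\xi_{c_{2k}}]\;|a_{c_1}|\cdots|a_{c_{2k}}|\;=\;E[Z^{2k}].\qquad\square
\end{aligned}
$$

A reflection removes the restriction on $p_c$, and what remains is the usual scalar Chernoff computation.

**Proposition 2** *Let the $p_c\in[0,1]$ be arbitrary, and put $\sigma^2=\sum_c p_c(1-p_c)|a_c|^2$ and $b=\max_c|a_c|$. Then for every $u>0$,*

$$\Pr\big[\,|Y|>2\sigma\sqrt u+bu\,\big]\le2e^{-u}.$$

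*Proof.* Assume $b>0$, as otherwise $Y=0$. Replacing $(x_c,p_c,a_c)$ by $(1-x_c,1-p_c,-a_c)$ preserves independence and changes none of $Y$, $\sigma$ and $b$. So we may assume $p_c\le1/2$ for all $c$.

Let $0<\theta\le1/b$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and the $\xi_c$ are independent and centered,

$$E[e^{\pm\theta Z}]\le\prod_c\big(1+\theta^2p_c(1-p_c)|a_c|^2\big)\le e^{\theta^2\sigma^2}.$$

The series of $\cosh$ consists of even powers with positive coefficients. Hence Prop. 1 gives

$$E[e^{\theta|Y|}]\le2E[\cosh(\theta|Y|)]\le2E[\cosh(\theta Z)]\le2e^{\theta^2\sigma^2}.$$

By Markov's inequality, $|Y|$ exceeds $\theta\sigma^2+u/\theta$ with probability at most $2e^{-u}$. Take $1/\theta=b+\sigma/\sqrt u$. Then $\theta\sigma^2\le\sigma\sqrt u$ and $u/\theta=\sigma\sqrt u+bu$, which proves the claim. $\square$

### 4.2 The Concentration Theorem

We now apply Prop. 2 once to numbers and once to matrices.

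**Theorem 1** *In the setting of Defs. 1 and 2, for every $u>0$, the following hold together with probability at least $1-4e^{-u}$:*

$$\big||\mathcal C_{\rm sample}|-L\big|\le2\sigma_1\sqrt u+u,\qquad \|\Delta\|\le\|\Delta\|_F\le\ell\,\big(2\sigma_2\sqrt u+\overline w_{\max}u\big). \tag{3}$$

*In particular, suppose $\sigma_1\ge\gamma$ and $\sigma_2\ge\gamma\,\overline w_{\max}$ for some $\gamma>0$. Let $K\ge1$, $n\ge3$ and $C=(2+1/\gamma)K$. Then with probability at least $1-4n^{-K}$,*

$$\big||\mathcal C_{\rm sample}|-L\big|\le C(\log n)\,\sigma_1,\qquad \|\Delta\|\le C\ell\,(\log n)\,\sigma_2. \tag{4}$$

*Proof.* First take $a_c=1\in\mathbb R$ in Prop. 2. Then $Y=|\mathcal C_{\rm sample}|-L$, $\sigma=\sigma_1$ and $b=1$.

Next take $a_c=\overline w_c\boldsymbol v_c\boldsymbol v_c^T$ with the Frobenius inner product. Then $Y=\Delta$ by (1). Fact 1 gives $|a_c|\le\ell\,\overline w_c$, so $\sigma\le\ell\sigma_2$ and $b\le\ell\,\overline w_{\max}$. A union bound proves (3).

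For (4), put $u=K\log n\ge1$, and use $\sqrt u\le u$, $1\le\sigma_1/\gamma$ and $\overline w_{\max}\le\sigma_2/\gamma$. $\square$

The hypotheses of (4) are the conditions $\sigma_1^2=\Omega(1)$ and $\sigma_2^2=\Omega(\overline w_{\max}^2)$ of [2, Thm. 4.3]. Its conclusions are inequalities (9) and (10) there, with the dependence on $\ell$ written out. The parameter $n$ is not specified in that statement. Here it is arbitrary, and no relation between $n$ and $|\mathcal E|$ is assumed.

**Remark 2** *The bound transfers to the condition number. Suppose the matrix $H$ before sampling satisfies $s_1I\preceq H\preceq s_2I$, and let $\varepsilon$ be the bound on $\|\Delta\|$ in (3). If $\varepsilon<s_1$, then on the event (3) the sampled matrix $H+\Delta$ has condition number at most $(s_2+\varepsilon)/(s_1-\varepsilon)$.*

### 4.3 Dependence on the Cycle Length

For unit vectors $\boldsymbol v_c$, or for indicators of cycles of bounded length, (4) is exactly the published bound. The next result shows that for indicators of long cycles, no proof can remove the factor $\ell$. It is not used in Theorem 1, and we prove it in the supplemental material below.

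**Proposition 3** *Let $N\ge4$ and $\ell\ge4$ be even. There is a connected graph with $3N\ell$ oriented edges on which a run of the algorithm of [2], with $L=N/2$, produces $N$ active cycles of length $\ell$ such that $\sigma_1\ge1$, $\sigma_2\ge\overline w_{\max}$, and*

$$\|\Delta\|=\frac{\ell}{\sqrt N}\,\sigma_2\quad\text{for every outcome of the sampling.}$$

Take $\ell=N$, and let $n$ be the number of vertices, edges or active cycles. Then $N\le n\le3N^2$, while $\|\Delta\|=\sqrt N\sigma_2$. So $\|\Delta\|\le O(\log n)\sigma_2$ fails with probability one for large $N$. Taking $N=4$ and $\ell\to\infty$ instead shows that $\ell$ in (4) cannot be replaced by any smaller power of $\ell$.

## Supplemental Material

### A Proof of Proposition 3

We construct the graph and follow the three steps of the algorithm in [2, Sec. 4.2].

**The graph.** Take vertices $o,z_1,\dots,z_N$. Join $o$ to each $z_j$ by three paths $P_{j1},P_{j2},P_{j3}$ of length $\ell/2$, with all $3N$ paths internally disjoint. Call the union of the three paths ending at $z_j$ a block. The graph has $3N\ell$ oriented edges and, up to reversal, $3N$ simple cycles.

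Orient each cycle so that it leaves $o$ along $P_{ji}$ and returns along $P_{j,i+1}$, with $i$ taken modulo $3$. These cycles partition the oriented edges. Their indicators are therefore orthogonal, with $\|\boldsymbol v_c\|^2=\ell$.

**The pool of cycles.** The algorithm lets $\mathcal C_{\rm sup}$ collect the fundamental cycles of a breadth-first tree rooted at each vertex. It takes the fundamental cycles of one such tree as $\mathcal C_{\min}$, and sets $\mathcal C_{\rm active}=\mathcal C_{\rm sup}\setminus\mathcal C_{\min}$. We record each cycle once, with the orientation above.

In each block, a spanning tree contains one whole path and omits one edge from each of the other two. Its fundamental cycles in that block are the two that contain the whole path. A breadth-first tree rooted at an interior vertex of $P_{ji}$ contains all of $P_{ji}$. Indeed, routes from the root along $P_{ji}$ are shorter than $\ell/2$, while any other route to a vertex of $P_{ji}$ traverses another path entirely.

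Hence $\mathcal C_{\rm sup}$ contains all $3N$ cycles, and $\mathcal C_{\rm active}$ contains exactly one from each block.

**The weights.** Let every edge carry a loss term, that is, $\mathcal E_0=\mathcal E$ in the notation of [2]. For parameters $\beta,\lambda>0$, the semidefinite program minimizes $\beta s_2-s_1$ over $s_1$, $s_2$ and $w_c\ge0$, subject to

$$s_1I\preceq I+\sum_{c\in\mathcal C_{\rm sup}}w_c\boldsymbol v_c\boldsymbol v_c^T\preceq s_2I,\qquad\sum_{c\in\mathcal C_{\rm sup}}\|\boldsymbol v_c\|^2w_c=\lambda,\qquad w_c\ge\frac{\lambda}{8|\mathcal E|}\quad(c\in\mathcal C_{\min}).$$

By orthogonality, the eigenvalues of the middle matrix are the numbers $1+\ell w_c$ and, since $3N<|\mathcal E|$, the number $1$. The program therefore minimizes $\max_c w_c$ with the total weight fixed. Its unique solution is $w_c=w:=\lambda/(3N\ell)=\lambda/|\mathcal E|$, which satisfies the last constraint.

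**The sample.** Equal weights and $L=N/2$ give $p_c=1/2$ and $\overline w_c=2w$. Thus

$$\sigma_1=\sqrt N/2\ge1,\qquad\sigma_2=w\sqrt N\ge2w=\overline w_{\max}.$$

By (1), $\Delta=\sum_{c\in\mathcal C_{\rm active}}(2x_c-1)\,w\,\boldsymbol v_c\boldsymbol v_c^T$. The vectors are orthogonal and $2x_c-1=\pm1$, so for every outcome

$$\|\Delta\|=w\ell=\frac{\ell}{\sqrt N}\,\sigma_2.\qquad\square$$
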